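\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
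\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Worst-Case Gap of Multi-Dimensional Superposition and Treating
Interference as Noise for the Two-User Gaussian Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user Gaussian broadcast channel (GBC) when the transmitter adds
independent symbols and both receivers treat interference as noise (TIN). The
symbols are drawn i.i.d.\ from $n$-dimensional constellations with arbitrary
geometry and probabilities, and time sharing with power control is allowed. We
prove that the smallest gap to capacity that holds for all channel parameters is
of order $1/\sqrt n$. For large $n$, it lies between $0.12/\sqrt n$ and
$0.41/\sqrt n$ bits per user per real channel use. The gap is positive for every
$n$, and it is asymptotically much larger than the shaping loss of good
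lattices. In addition, when both SNRs grow and
$\sqrt n\,(1/\SNR_2-1/\SNR_1)$ has a finite positive limit, we determine the
boundary of the TIN region up to $o(1/\sqrt n)$ at every fixed weak-user rate of
at least $1.5$ bits.
\end{abstract}

\begin{IEEEkeywords}
Gaussian broadcast channel, multi-dimensional constellations, treating
interference as noise, converse.
\end{IEEEkeywords}

\section{Introduction}

The Gaussian broadcast channel (GBC) is the basic model of a shared downlink.
Its capacity region is achieved by superimposing Gaussian codewords and letting
the strong user perform successive interference cancellation
(SIC)~\cite{Cover,Bergmans}. Treating interference as noise (TIN) is a simpler
alternative. A TIN receiver knows the other user's constellation but makes no
use of the other user's channel code. The rate lost in this way depends on the
constellations.

Several works show that the loss can be kept bounded. Dytso, Tuninetti, and
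Devroye~\cite{Dytso} demonstrated the value of discrete inputs under TIN for the
interference channel. For the GBC, Shieh and Huang~\cite{Shieh} obtained a
constant gap to capacity with pulse amplitude modulation (PAM). Qiu
\emph{et al.}~\cite{Qiu} replaced PAM by partitions of an $n$-dimensional
lattice, and their bound on the gap improves with the shaping gain of the
lattice. Recently, Shao and Qiu~\cite{Shao} analyzed the whole two-user region
for PAM with time sharing (TS). They report gaps of $1.188$ and $1.175$ bits for
the two users at selected rate points, and $2.960$ and $4.160$ bits between
these points. They also note that their scheme can use multi-dimensional
constellations.

However, these are achievability results for particular constellations, and they
leave open how far the gap can be reduced by better ones. Shaping alone would
suggest a gap of $O(\ln n/n)$ in dimension $n$~\cite{ZamirFeder}. Limiting
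expressions for capacity regions~\cite{Ahlswede} give no speed of convergence in
$n$, and they cannot be evaluated with Gaussian inputs only~\cite{ChengVerdu}.
The recent second-order converses of Tan~\cite{TanBC,TanMAC} address a different
loss, caused by a finite code length on a fixed channel. In our problem the code
length is unlimited and only the constellation dimension is finite.

In this paper, we prove a converse that covers \emph{all} additive
superpositions of independent $n$-dimensional inputs, with TS and power control.
Together with a random construction, it shows that the best gap valid for all
two-user GBCs is of order $1/\sqrt n$, and it locates the asymptotic constant
within a factor of $3.4$. In the high-SNR regime that yields the lower bound,
the converse and the construction agree to second order at weak-user rates of at
least $1.5$ bits. The obstacle is the inner product of the two users' symbols.
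Its fluctuations, of order $\sqrt n$, prevent the received signal from being
both nearly Gaussian and separable by single-user decoders.

\emph{Notations}: Sans serif letters denote random variables and vectors, and
bold capitals denote matrices. Rates are in nats unless bits are specified. We
write $x^{\pm}=\max\{\pm x,0\}$. The standard normal density and tail function
are $\phi$ and $Q$, relative entropy is $D(\cdot\|\cdot)$, and $\bJ(\sV)$ is the
Fisher information matrix of $\sV$. Limits are taken as $n\to\infty$. The known
facts (F1)--(F4) are stated in Appendix~A.

\section{System Model}

We normalize the transmit power to one and group the channel uses into blocks of
length $n$. In each block, user $k\in\{1,2\}$ observes
\begin{equation}
\Y_k=\X_1+\X_2+\Z_k,\qquad \Z_k\sim\cN(0,N_k\bI),\qquad N_k\triangleq1/\SNR_k,
\end{equation}
where $\X_1,\X_2,\Z_k\in\mathbb R^n$ are independent and $0<N_1<N_2$. We put
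$\W_k\triangleq\X_1+\Z_k$ and $B_k\triangleq1+N_k$. The capacity region consists
of the pairs with $0\le R_k\le C_k(\alpha)$ for some $\alpha\in[0,1]$, where
\begin{equation}
C_1(\alpha)=\frac12\ln\frac{\alpha+N_1}{N_1},\qquad
C_2(\alpha)=\frac12\ln\frac{1+N_2}{\alpha+N_2}.
\end{equation}
The sum capacity is $C\triangleq C_1(1)$.

With i.i.d.\ blocks and TIN decoding, user $k$ obtains the rate
$I(\X_k;\Y_k)/n$. We allow finitely many TS slots with time fractions
$\lambda_j$, each with its own pair of independent inputs. The \emph{TIN region}
$\cR_n$ is the closure of the set of nonnegative pairs that satisfy
\begin{equation}\label{eq:region}
nR_k\le\sum_j\lambda_jI(\X_k^{(j)};\Y_k^{(j)}),\quad k\in\{1,2\},
\qquad\text{for some inputs with}\quad
\sum_j\lambda_j\E\|\X_1^{(j)}+\X_2^{(j)}\|^2\le n.
\end{equation}
The region of~\cite{Shao} lies in $\cR_1$, and the two-user lattice schemes
of~\cite{Qiu} give points of $\cR_n$. Restricting the inputs to finite
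constellations does not change $\cR_n$. Indeed, quantizing to conditional means
does not increase the power, and $h(\sV+\Z_k)$ is continuous under mean-square
convergence of $\sV$.

\section{Proposed Scheme and the Main Results}

\subsection{Proposed Signaling and Information Density Analysis}

We use the standard random coding argument to choose the weak user's
\emph{constellation}. It should be sparse enough to be resolved by user~1 and
dense enough to look continuous to user~2. Let $\X_1$ and $\bar\X_2$ be
independent and zero mean with $\E\|\X_1+\bar\X_2\|^2\le n$. Define
\[
\bar\Y_k\triangleq\bar\X_2+\W_k,\qquad
\imath_k\triangleq\ln\frac{p_{\W_k}(\W_k)}{p_{\bar\Y_k}(\bar\Y_k)}.
\]

\begin{lemma}\label{lem:ach}
For every integer $M\ge1$, the region $\cR_n$ contains a pair with
\begin{subequations}\label{eq:ach}
\begin{align}
nR_1&\ge I(\X_1;\W_1)-\E(\ln M-\imath_1)^+-\ln2,\\
nR_2&\ge \E\,\imath_2-\E(\imath_2-\ln M)^+-\ln2.
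\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Draw $M$ points $\mathsf C_1,\dots,\mathsf C_M$ independently from the law of
$\bar\X_2$, and let $\X_2=\mathsf C_{\sU}$ for a uniform index $\sU$. By symmetry
and Jensen's inequality over $\mathsf C_2,\dots,\mathsf C_M$, the average of
$H(\sU|\Y_k)$ over the constellations is
\[
\E\ln\frac{\sum_ip_{\W_k}(\mathsf C_1+\W_k-\mathsf C_i)}{p_{\W_k}(\W_k)}
\le\E\ln(1+Me^{-\imath_k})\le\ln2+\E(\ln M-\imath_k)^+.
\]
For each constellation, $I(\X_1;\Y_1)\ge I(\X_1;\W_1)-H(\sU|\Y_1)$ and
$I(\X_2;\Y_2)=\ln M-H(\sU|\Y_2)$. Hence~\eqref{eq:ach} and the power constraint
hold on average. By Carath\'eodory's theorem, TS among finitely many
constellations attains these three averages.
\end{IEEEproof}

For $\alpha\in(0,1)$, let $A_k\triangleq\alpha+N_k$, $u_k\triangleq A_k/B_k$,
and $I_k\triangleq-\frac12\ln u_k$. Note that
\begin{equation}\label{eq:Ik}
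I_2=C_2(\alpha),\qquad I_1-I_2=C-C_1(\alpha)-C_2(\alpha)>0.
\end{equation}

\begin{lemma}\label{lem:ball}
Let $\X_1$ and $\bar\X_2$ be uniform on the centered balls of radii
$\sqrt{n\alpha}$ and $\sqrt{n(1-\alpha)}$, and let $\sG\sim\cN(0,1)$. Then
$I(\X_1;\W_1)\ge nC_1(\alpha)-O(\ln n)$ and
\begin{equation}
\E\,g\Big(\frac{\imath_k-nI_k}{\sqrt n}\Big)=\E\,g(\sqrt{V_k}\,\sG)+o(1),\qquad
V_k\triangleq u_k(1-u_k)+\frac{(1-u_k)^2}{2}\Big(1-\frac{\alpha^2}{A_k^2}\Big)
\le\frac12.
\end{equation}
Both error terms are uniform in $\alpha,N_1,N_2$ and in the $1$-Lipschitz
function $g$.
\end{lemma}

\begin{IEEEproof}
By Stirling's formula, the first ball has log-volume
$\frac n2\ln(2\pi e\alpha)-O(\ln n)$. Thus $D(\X_1\|\cN(0,\alpha\bI))=O(\ln n)$,
and likewise for $\bar\X_2$. By data processing, $D(\W_k\|\cN(0,A_k\bI))$ and
$D(\bar\Y_k\|\cN(0,B_k\bI))$ are $O(\ln n)$. Since
$\E\big|\|\X_1\|^2-n\alpha\big|\le2\alpha$, the first claim follows. By (F1), we
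may replace the two densities in $\imath_k$ by these Gaussian densities.
Expanding the squares gives
\[
\imath_k=nI_k+\frac{\ip{\bar\X_2}{\X_1}+\ip{\bar\X_2}{\Z_k}}{B_k}
-\frac{1-\alpha}{A_kB_k}\Big(\ip{\X_1}{\Z_k}+\frac{\|\Z_k\|^2-nN_k}{2}\Big)
\]
up to an error of mean absolute value $O(\ln n)$. The law of
\[
\bigg(\frac{\ip{\bar\X_2}{\X_1}}{\sqrt{n\alpha(1-\alpha)}},\
\frac{\ip{\bar\X_2}{\Z_k}}{\sqrt{n(1-\alpha)N_k}},\
\frac{\ip{\X_1}{\Z_k}}{\sqrt{n\alpha N_k}},\
\frac{\|\Z_k\|^2-nN_k}{\sqrt{2n}\,N_k}\bigg)
\]
depends only on $n$, and its entries have second moments at most one. A uniform
vector in the ball of radius $\sqrt n$ is a standard Gaussian vector times a
scalar that tends to one in probability. The central limit theorem therefore
shows that this law tends to $\cN(0,\bI_4)$, and by the moment bound it does so
in Wasserstein-$1$ distance. The squared coefficients of the four entries in
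$\imath_k/\sqrt n$ add up to $V_k\le(1-u_k^2)/2$.
\end{IEEEproof}

\subsection{Main Results}

We measure the gap per user, as in~\cite[Definition~1]{Shao}.

\begin{definition}
The \emph{optimal gap} $\Delta_n$ is the smallest $\Delta\ge0$ such that
$((R_1-\Delta)^+,(R_2-\Delta)^+)\in\cR_n$ for all $\SNR_1>\SNR_2>0$ and all
$(R_1,R_2)$ in the capacity region.\hfill$\blacksquare$
\end{definition}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that, for every $n\ge1$,
\begin{equation}\label{eq:alln}
\frac{c}{\sqrt n}\le\Delta_n\le\frac1{2\sqrt n}+\frac{\ln4}{n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:asym}
0.0835\le\liminf_{n\to\infty}\sqrt n\,\Delta_n
\le\limsup_{n\to\infty}\sqrt n\,\Delta_n\le\frac1{2\sqrt\pi}.
\end{equation}
In bits, both limits lie strictly between $0.12$ and $0.41$.\hfill$\blacksquare$
\end{theorem}

The lower bound comes from sequences of channels, indexed by $n$, for which
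\begin{equation}\label{eq:regime}
N_2\to0,\qquad
\theta_n\triangleq\frac{\sqrt n}{2}(N_2-N_1)\to\theta\in(0,\infty).
\end{equation}
For $s\ge0$ and $\sG\sim\cN(0,1)$, define
\begin{equation}
m(s)\triangleq\theta(e^{2s}-1),\qquad
\sigma(s)\triangleq\sqrt{e^{-2s}(1-e^{-2s})},\qquad
\Lambda(s)\triangleq m(s)+\E\Big(\sigma(s)|\sG|-\frac{m(s)}2\Big)^+.
\end{equation}
If $\alpha\to e^{-2s}$, a Taylor expansion gives $I_2\to s$ and
$\sqrt n(I_1-I_2)\to m(s)$. By~\eqref{eq:Ik}, the capacity boundary at a fixed
rate $R_2=r>0$ is therefore
\begin{equation}\label{eq:cap}
R_1=C-r-\frac{m(r)+o(1)}{\sqrt n}.
\end{equation}
The next theorem gives the corresponding expression under TIN.

\begin{theorem}\label{thm:exact}
Assume~\eqref{eq:regime} and fix $r\ge\frac12\ln8$, i.e., at least $1.5$ bits.
Then
\begin{equation}\label{eq:exact}
\max\{R_1:(R_1,r)\in\cR_n\}=C-r-\frac{\Lambda^*(r)+o(1)}{\sqrt n},\qquad
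\Lambda^*(r)\triangleq r\min_{s\ge r}\frac{\Lambda(s)}{s}.
\end{equation}
\hfill$\blacksquare$
\end{theorem}

The minimum exists because $m$ grows exponentially. Since
$\Lambda(s)/s>m(s)/s\ge m(r)/r$ for $s\ge r$, the penalty $\Lambda^*(r)-m(r)$ for
using TIN is strictly positive.

\begin{example}
Let $\SNR_2=\sqrt n/0.11$ and $\SNR_1/\SNR_2\to\infty$, and take the capacity
boundary point with $R_2=1$ bit. Section~\ref{sec:finish} shows that, for large
$n$, no point of $\cR_n$ is within $0.12/\sqrt n$ bits of it for both
users.\hfill$\blacksquare$
\end{example}

\begin{remark}
Theorem~\ref{thm:gap} concerns the worst case, and the channels
in~\eqref{eq:regime} change with $n$. If the channel and $\alpha$ are fixed,
Lemma~\ref{lem:ach} with Gaussian inputs and $M=\lceil e^{n(I_1+I_2)/2}\rceil$
loses only $O(1/n)$. This follows from $\Var(\imath_k)\le n$ and
$(y-d)^+\le y^2/(4d)$ for $d>0$.\hfill$\blacksquare$
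\end{remark}

\begin{remark}
The lower bound needs the two symbols to be \emph{added}. Suppose that user~1's
symbol is instead precoded against $\X_2$ modulo an $n$-dimensional lattice, with
a shared dither. The scheme of~\cite{ESZ} then loses only the shaping loss,
which is $O(\ln n/n)$ for good lattices~\cite{ZamirFeder}. Thus
Theorem~\ref{thm:gap} separates superposition from precoding of the same
dimension.\hfill$\blacksquare$
\end{remark}

\section{Proof of Theorems 1 and 2}

\subsection{Achievable Rate Analysis}\label{sec:ach}

The points with $\alpha\in\{0,1\}$ belong to $\cR_n$ by single-user Gaussian
signaling, so let $\alpha\in(0,1)$.

\subsubsection*{1) Upper Bounds in Theorem~\ref{thm:gap}}
Take $M=\lceil e^{nI_2}\rceil$, so that $nI_2\le\ln M\le nI_1+\ln2$. For
$\X_1\sim\cN(0,\alpha\bI)$ and $\bar\X_2\sim\cN(0,(1-\alpha)\bI)$, the variable
$\imath_k$ has mean $nI_k$ and variance $n(1-u_k)\le n$. Hence
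$\E(\imath_k-nI_k)^\pm\le\sqrt n/2$, and Lemma~\ref{lem:ach} gives the upper
bound in~\eqref{eq:alln}. For the inputs of Lemma~\ref{lem:ball}, each user
loses at most $(\sqrt{V_k/(2\pi)}+o(1))/\sqrt n$, uniformly in the parameters.
This gives the upper bound in~\eqref{eq:asym}.

\subsubsection*{2) Achievability in Theorem~\ref{thm:exact}}
Fix $s>r$. Use the inputs of Lemma~\ref{lem:ball} with $\alpha=e^{-2s}$ and
$M=\lceil e^{n(I_1+I_2)/2}\rceil$. Under~\eqref{eq:regime}, we have
$V_k\to\sigma(s)^2$. By Lemmas~\ref{lem:ach} and~\ref{lem:ball}, $\cR_n$ contains
a pair with
\[
R_k=C_k(\alpha)-\frac{\E(\sigma(s)\sG-m(s)/2)^++o(1)}{\sqrt n},\qquad k\in\{1,2\}.
\]
This pair satisfies $R_2\to s$ and $R_1+R_2=C-(\Lambda(s)+o(1))/\sqrt n$. Use it
for a fraction $r/R_2$ of the time and use $(C,0)$ otherwise. Taking the infimum
over $s>r$ proves ``$\ge$'' in~\eqref{eq:exact}.

\subsection{Loss Analysis at One Receiver}

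At a single receiver,
$I(\X_1;\Y)+I(\X_2;\Y)=I(\X_1,\X_2;\Y)-I(\X_1;\X_2|\Y)$. Rate is thus lost in two
ways: $\Y$ may be non-Gaussian, and the inputs may be dependent given $\Y$. The
following lemma bounds the trade-off between the two losses for arbitrary
inputs. Related $\sqrt n$ effects are known for the outputs of good
codes~\cite{PV} and for channel resolvability~\cite{WH}. Talagrand's inequality
was used for multiuser converses in~\cite{PW}, and anti-concentration of an inner
product also underlies the Gap-Hamming lower bound~\cite{CR}.

\begin{lemma}\label{lem:key}
Fix $z\in\mathbb R$ and let $q=Q(z)$. There is a sequence $\epsilon_n\to0$,
depending only on $z$, with the following property. Let $\X_1,\X_2,\Z$ be
independent zero-mean vectors in $\mathbb R^n$, where $\Z$ is nondegenerate
Gaussian and $\Y=\X_1+\X_2+\Z$ has covariance $\bI$. Let $\bK_k$ be the
covariance of $\X_k$ and $\tau=\tr(\bK_1\bK_2)$. Then
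\begin{equation}\label{eq:key}
(1-q)\,I(\X_1;\X_2|\Y)+q\,D(\Y\|\cN(0,\bI))\ge\phi(z)\sqrt\tau-\epsilon_n\sqrt n.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $T=I(\X_1;\X_2|\Y)$, $D=D(\Y\|\cN(0,\bI))$, and $\sS=\ip{\X_1}{\X_2}$.
Since $\bK_k\preceq\bI$, we have $\E\sS^2=\tau\le n$. If the lemma fails, there
are $\delta>0$ and inputs in dimensions $n\to\infty$ with
\begin{equation}\label{eq:contra}
(1-q)T+qD\le\phi(z)\sqrt\tau-\delta\sqrt n.
\end{equation}
Then $T,D=O(\sqrt n)$, and we may assume that $\tau/n\to v>0$.

\textit{Step 1: $\sS$ is asymptotically normal given either input.}
By (F2), we can couple $\Y$ with $\Y^*\sim\cN(0,\bI)$ so that
$\E\|\Y-\Y^*\|^2\le2D$. Let $e(x)=\E\ip{x}{\Y-\Y^*}^2/n$ for $x\in\mathbb R^n$.
Since $\bK_1\preceq\bI$, we have $\E\,e(\X_1)\le2D/n\to0$. By independence,
$\X_1^{\top}\bK_2\X_1-\tau=\E[\Y^{\top}\bK_2\Y-\tr\bK_2\,|\,\X_1]$. Hence
\begin{align*}
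\E|\X_1^{\top}\bK_2\X_1-\tau|
&\le\E\big[\|\Y-\Y^*\|\,\|\Y+\Y^*\|\big]+\E|\Y^{*\top}\bK_2\Y^*-\tr\bK_2|\\
&\le2\sqrt{2nD}+\sqrt{2n}=o(n).
\end{align*}

Now consider deterministic vectors $x_n$ such that
\begin{equation}\label{eq:typ}
\|x_n\|^2=O(n),\qquad e(x_n)\to0,\qquad x_n^{\top}\bK_2x_n/n\to v.
\end{equation}
The variables $\ip{x_n}{\X_2}/\sqrt n$ and $\ip{x_n}{\X_1+\Z}/\sqrt n$ are
independent and centered, with bounded variances. Every subsequence has a further
subsequence on which they converge in law and $\|x_n\|^2/n$ tends to some $v'$.
The two limits are centered, with variances at most $v$ and $v'-v$. Their
independent sum is $\cN(0,v')$ because $e(x_n)\to0$. So both variance bounds are
equalities, and the first limit is Gaussian by (F3). It follows that
$\ip{x_n}{\X_2}/\sqrt\tau\to\cN(0,1)$ in law.

By Markov's inequality, any sets whose probabilities under the law of $\X_1$ stay
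bounded away from zero contain points satisfying~\eqref{eq:typ}. The same
argument applies with the users exchanged. Therefore, for each $y\in\mathbb R$,
\begin{equation}\label{eq:clt}
\Pr(\sS<-y\sqrt\tau\,|\,\X_k)\to Q(y)\quad\text{in probability},\qquad k\in\{1,2\}.
\end{equation}

\textit{Step 2: A centered test function.}
Let $\chi_0=\mathbf 1\{\sS<-z\sqrt\tau\}-q$. By~\eqref{eq:clt}, there are
$\eta_n\to0$ and sets $\cA_k$ with $\Pr(\X_k\in\cA_k)\ge1-\eta_n$ on which
$|\E[\chi_0|\X_k]|\le\eta_n$. Let $\E'$ denote expectation conditioned on
$\cA=\{\X_1\in\cA_1,\X_2\in\cA_2\}$, under which the inputs remain independent.
Put
\[
\chi=\mathbf 1_{\cA}\big(\chi_0-\E'[\chi_0|\X_1]-\E'[\chi_0|\X_2]+\E'\chi_0\big).
\]
Then $\E[\chi|\X_1]=\E[\chi|\X_2]=0$ exactly. On $\cA$, each of the three
corrections has magnitude at most $2\eta_n/(1-\eta_n)$. Thus
$-q-o(1)\le\chi\le1-q+o(1)$ everywhere and $\E(\chi-\chi_0)^2\to0$. The variable
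$\sS/\sqrt\tau$ has unit variance and is asymptotically normal, so
\begin{equation}\label{eq:corr}
-\E[\chi\sS]=(\phi(z)+o(1))\sqrt\tau.
\end{equation}

\textit{Step 3: Isolating the inner product.}
Let $\phi_n$ be the density of $\cN(0,\bI)$. The log-likelihood ratios whose
means are $T$ and $D$ are
\[
\mathsf T=\ln\frac{p_{\Z}(\Z)\,p_{\Y}(\Y)}
{p_{\X_1+\Z}(\X_1+\Z)\,p_{\X_2+\Z}(\X_2+\Z)},\qquad
\mathsf D=\ln\frac{p_{\Y}(\Y)}{\phi_n(\Y)}.
\]
The density $p_{\Y}$ cancels in their difference. Expanding $\ln\phi_n(\Y)$ gives
\[
\mathsf T-\mathsf D=-\sS+F_1(\X_1,\Z)+F_2(\X_2,\Z).
\]
The functions $F_k$ are integrable, because the densities involved are bounded
and have finite entropy. Since $\E[\chi|\X_k,\Z]=0$, we obtain
\begin{align*}
-\E[\chi\sS]=\E[\chi(\mathsf T-\mathsf D)]
&\le(1-q)T+qD+\E\mathsf T^-+\E\mathsf D^-+o(1)\,\E(|\mathsf T|+|\mathsf D|)\\
&\le(1-q)T+qD+o(\sqrt n),
\end{align*}
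where the first inequality uses the range of $\chi$ and the second uses (F1).
Together with~\eqref{eq:corr}, this contradicts~\eqref{eq:contra}.
\end{IEEEproof}

A scheme can make $\tau$ small by giving user~2 little power. The next lemma
limits the rate of user~2 in that case. Its proof combines Stam's inequalities
with the argument for the entropic Ruzsa triangle inequality~\cite{KM}; see
also~\cite{Aras} for bounds of a similar form. Call $(J,b)$ \emph{admissible} if
$J\ge1$ and $0\le b\le1-1/J$, and define
\begin{equation}
\psi(J,b)\triangleq\ln\min\{\sqrt J,\ 1+\sqrt{bJ}\}.
\end{equation}

\begin{lemma}\label{lem:rate}
Let $v_i=\Var(\Y_{2,i})$, $b_i=\Var(\X_{2,i})/v_i$, and
$J_i=v_i\,\bJ(\W_2)_{ii}$. Then each $(J_i,b_i)$ is admissible and
$I(\X_2;\Y_2)\le\sum_{i=1}^n\psi(J_i,b_i)$.
\end{lemma}

\begin{IEEEproof}
Rescale the coordinates so that $v_i=1$, and write $\Y=\sU+\W$ for
$\Y_2=\X_2+\W_2$. Admissibility is the Cram\'er--Rao inequality
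$J_i(1-b_i)\ge1$. Let $E$ be the set of $i$ with $1+\sqrt{b_iJ_i}<\sqrt{J_i}$,
and let $F$ be its complement. Then
\[
I(\sU;\Y)=h(\Y)-h(\W)\le[h(\Y_E)-h(\W_E)]+[h(\Y_F)-h(\W_F|\W_E)].
\]
The score of $\W_F$ given $\W_E$ is the $F$-part of the score of $\W$. Apply
(F4c) conditionally to $(\sqrt{J_i}\,\W_i)_{i\in F}$ and use Jensen's inequality.
This gives $h(\W_F|\W_E)\ge\sum_{i\in F}\frac12\ln(2\pi e/J_i)$, so the second
bracket is at most $\sum_{i\in F}\ln\sqrt{J_i}$.

For the first bracket, let $\sV\sim\cN(0,\diag(t_i)_{i\in E})$ be independent of
$(\sU,\W)$, with all $t_i>0$. We have
\[
h(\Y_E)=I(\Y_E;\W_E+\sV)+h(\Y_E|\W_E+\sV)\le h(\W_E+\sV)-h(\sV)+h(\sU_E-\sV).
\]
By (F4b), $\bJ(\W_E+\sqrt u\,\sV)_{ii}\le J_i/(1+ut_iJ_i)$. Integrating (F4a)
over $u\in(0,1)$ yields $h(\W_E+\sV)-h(\W_E)\le\sum_{i\in E}\frac12\ln(1+t_iJ_i)$.
Hence
\[
h(\Y_E)-h(\W_E)\le\sum_{i\in E}\frac12\ln\big[(1+t_iJ_i)(1+b_i/t_i)\big].
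\]
Letting $t_i\to\sqrt{b_i/J_i}$ turns the $i$th term into $\ln(1+\sqrt{b_iJ_i})$.
\end{IEEEproof}

\subsection{Outer Bound on the Time Sharing Rate Region}

We now apply Lemma~\ref{lem:key} at both receivers, with opposite weights.

\begin{lemma}\label{lem:outer}
Assume~\eqref{eq:regime}. Fix $z\in\mathbb R$, let $q=Q(z)$, and let $\ell$ be an
increasing affine function such that
\begin{equation}\label{eq:hyp}
(1-q)\,\theta\,(J-1)+2\phi(z)\sqrt{b(1-b)}\ge\ell(\psi(J,b))
\quad\text{for all admissible }(J,b).
\end{equation}
Then, uniformly over $(R_1,R_2)\in\cR_n$,
\begin{equation}\label{eq:outer}
R_1+R_2+\frac{\ell(R_2)}{\sqrt n}\le C+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: Reduction to one slot.}
We may assume that all inputs have zero mean. For a slot with any power
$P=\E\|\X_1+\X_2\|^2/n$, define $T_k=I(\X_1;\X_2|\Y_k)$,
$D_k=D(\Y_k\|\cN(0,B_k\bI))$, $\rho=I(\X_2;\Y_2)/n$, and
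\begin{align*}
L&=nC+\frac{n(P-1)}{2B_1}-I(\X_1;\Y_1)-I(\X_2;\Y_2),\\
\mu&=h(\W_2)-h(\W_1)-\frac n2\ln\frac{B_2}{B_1}
+\frac{n(P-1)}2\Big(\frac1{B_1}-\frac1{B_2}\Big).
\end{align*}
It suffices to prove $L/\sqrt n\ge\ell(\rho)-o(1)$ uniformly over all slots.
Averaging over the slots then gives~\eqref{eq:outer}, since $P$ averages to at
most one and $\ell$ is affine and increasing. Suppose instead that, for some
$\delta>0$ and slots in dimensions $n\to\infty$,
\begin{equation}\label{eq:bad}
L/\sqrt n\le\ell(\rho)-\delta.
\end{equation}

\textit{Step 2: Two bounds on the loss.}
We have $h(\Y_k)=\frac n2\ln(2\pi eB_k)+\frac{n(P-1)}{2B_k}-D_k$. Also,
$I(\X_2;\Y_k)=h(\Y_k)-h(\W_k)$ and $I(\X_1;\Y_1)=h(\W_1)-h(\Z_1)-T_1$.
Substitution gives
\begin{equation}\label{eq:L1}
L=\mu+T_1+D_2
\end{equation}
and $I(\X_2;\Y_1)-I(\X_2;\Y_2)=\mu+D_2-D_1$. Next,
$T_k=I(\X_2;\X_2+\Z_k)-I(\X_2;\Y_k)$, and the first term is no larger for $k=2$
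than for $k=1$. Hence $T_2-T_1\le\mu+D_2-D_1$, that is,
\begin{equation}\label{eq:L2}
L\ge T_2+D_1.
\end{equation}
Weighting~\eqref{eq:L1} by $1-q$ and~\eqref{eq:L2} by $q$, we get
\begin{equation}\label{eq:L3}
L\ge(1-q)\mu+[(1-q)T_1+qD_1]+[qT_2+(1-q)D_2].
\end{equation}

\textit{Step 3: The superimposed signal is nearly white.}
Let $\bar J=\tr\bJ(\W_2)/n$. Adding noise does not increase Fisher information,
so (F4a) gives $h(\W_2)-h(\W_1)\ge\sqrt n\,\theta_n\bar J$. With (F4c), we obtain
\begin{equation}\label{eq:mu}
\frac L{\sqrt n}\ge\frac\mu{\sqrt n}\ge\theta_n\Big(\bar J-1+\frac{P-1}{B_1B_2}\Big),
\qquad \rho\le\frac12\ln\big(\bar J(P+N_2)\big).
\end{equation}
The first bound is linear in $(\bar J,P)$ and the second is logarithmic.
So~\eqref{eq:bad} forces $\bar J$, $P$, and $\rho$ to be bounded, and then
$D_1\le L=O(\sqrt n)$. Let $\bK_k$ be the covariance of $\X_k$,
$\bK=\bK_1+\bK_2$, and $\bS_k=\bK+N_k\bI$. We have
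\begin{equation}\label{eq:pyth}
D_k=D(\Y_k\|\cN(0,\bS_k))+D(\cN(0,\bS_k)\|\cN(0,B_k\bI)).
\end{equation}
Thus the eigenvalues $\kappa_i$ of $\bS_1/B_1$ satisfy
$\sum_i(\kappa_i-1-\ln\kappa_i)=o(n)$, which implies $\sum_i|\kappa_i-1|=o(n)$.
In other words, $\bK-\bI$ has trace norm $o(n)$. In particular, $P\to1$.

\textit{Step 4: Applying Lemma~\ref{lem:key}.}
Rotate the coordinates so that $\bK_2$ is diagonal. Take $v_i,b_i,J_i$ from
Lemma~\ref{lem:rate} and let $\bB=\diag(b_i)$. By Step~3, $\sum_i|v_i-1|=o(n)$.
Write $\approx$ between two matrices whose difference is a matrix of rank $o(n)$
plus a matrix of operator norm $o(1)$. Then $\bK$, $\bS_k^{1/2}$, and
$\diag(v_i)$ are all $\approx\bI$.

After whitening at receiver $k$, the input covariances are
$\tilde\bK_j=\bS_k^{-1/2}\bK_j\bS_k^{-1/2}$. These matrices, as well as $\bB$ and
$\bI-\bB$, have norm at most one. Consequently,
\[
\tilde\bK_2\approx\bK_2\approx\bB,\qquad
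\tilde\bK_1\approx\bK-\bK_2\approx\bI-\bB,\qquad
\tr(\tilde\bK_1\tilde\bK_2)=\sum_ib_i(1-b_i)+o(n).
\]
Apply Lemma~\ref{lem:key} to $\bS_1^{-1/2}\Y_1$ with $z$, and to
$\bS_2^{-1/2}\Y_2$ with $-z$. By~\eqref{eq:L3}--\eqref{eq:pyth} and the concavity
of the square root,
\begin{equation}\label{eq:L4}
\frac L{\sqrt n}\ge(1-q)\,\theta\,(\bar J-1)
+\frac{2\phi(z)}n\sum_i\sqrt{b_i(1-b_i)}-o(1).
\end{equation}

\textit{Step 5: Applying Lemma~\ref{lem:rate}.}
There is a set $\mathcal G$ of $n-o(n)$ indices on which $v_i\to1$ uniformly.
Since $\bar J$ is bounded, $\sum_{i\in\mathcal G}(J_i-1)\le n(\bar J-1)+o(n)$.
If $d=o(n)$ indices remain, Jensen's inequality gives
\[
\sum_{i\notin\mathcal G}\psi(J_i,b_i)
\le\frac d2\ln\frac{n(P+N_2)}{d}+\frac d2\ln\frac{n\bar J}{d}=o(n).
\]
So $\sum_{i\in\mathcal G}\psi(J_i,b_i)\ge n\rho-o(n)$ by Lemma~\ref{lem:rate}.
Summing~\eqref{eq:hyp} over $\mathcal G$ and using~\eqref{eq:L4}, we find
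$L/\sqrt n\ge\ell(\rho)-o(1)$. This contradicts~\eqref{eq:bad}.
\end{IEEEproof}

\subsection{Gap Analysis}\label{sec:finish}

It remains to choose $z$ and $\ell$. Condition~\eqref{eq:hyp} is a scalar
inequality, which is verified in Lemma~\ref{lem:scalar} of Appendix~B.

\subsubsection*{1) Converse in Theorem~\ref{thm:exact}}
Let $s\ge r$ attain the minimum in~\eqref{eq:exact}, and let $\ell$ be the
tangent to $\Lambda$ at $s$. Optimality gives $\Lambda'(s)\ge\Lambda(s)/s$, with
equality if $s>r$. Hence $\ell(0)\le0$ and $\ell(r)=\Lambda^*(r)$. Choose
$z=m(s)/(2\sigma(s))$. For every $\rho\ge0$,
\[
\Lambda(\rho)\ge m(\rho)
+\E\Big[\Big(\sigma(\rho)|\sG|-\frac{m(\rho)}2\Big)\mathbf 1\{|\sG|>z\}\Big]
=(1-Q(z))\,m(\rho)+2\phi(z)\,\sigma(\rho),
\]
with equality at $\rho=s$. Both sides are differentiable at $s$, so $\ell$ is also
tangent to the right-hand side. Lemma~\ref{lem:scalar} with $c_1=(1-Q(z))\theta$
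and $c_2=2\phi(z)$ now yields~\eqref{eq:hyp}. Setting $R_2=r$
in~\eqref{eq:outer} proves ``$\le$'' in~\eqref{eq:exact}.

\subsubsection*{2) Lower Bounds in Theorem~\ref{thm:gap}}
Take $\theta=0.055$ and $Q(z)=1/4$. Then $(1-q)\theta=0.04125$ and
$2\phi(z)>0.635$. Multiplying~\eqref{eq:num} by $0.479$ shows
that~\eqref{eq:hyp} holds with $\ell(\rho)=0.479\rho$. Consider the
point~\eqref{eq:cap} with $r=\ln2$, for which $m(r)=0.165$. By
Section~\ref{sec:ach}, $\Delta_n\to0$. So for large $n$, subtracting $\Delta_n$
from both rates gives a point of $\cR_n$. Then~\eqref{eq:outer} implies
\[
2\sqrt n\,\Delta_n\ge0.479\ln2-0.165-o(1).
\]
Since $0.479\ln2-0.165>0.167$, the lower bound in~\eqref{eq:asym} follows.

Finally, choose $n_0$ such that $\sqrt n\,\Delta_n\ge0.08$ for all $n\ge n_0$.
Concatenating $n_0$ independent blocks shows that $\cR_n\subseteq\cR_{n_0n}$ for
every channel. Hence $\Delta_n\ge\Delta_{n_0n}\ge0.08/\sqrt{n_0n}$ for all
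$n\ge1$, which is the lower bound in~\eqref{eq:alln}.\hfill$\blacksquare$

\section{Conclusion}

We have shown that superposition of independent $n$-dimensional symbols with TIN
decoding has a worst-case gap of order $1/\sqrt n$ on the two-user GBC. Better
constellations can therefore reduce the constant gap of~\cite{Shao}, but no
fixed dimension removes it. A uniform gap of $\Delta$ requires, and is achieved
with, dimension of order $\Delta^{-2}$ as $\Delta\to0$. Three questions remain
open. We have not determined whether $\sqrt n\,\Delta_n$ converges. Our converse
uses compactness, so the constant $c$ in~\eqref{eq:alln} is not explicit and we
obtain no numerical lower bound for $n=1$. Lastly, the rates in~\eqref{eq:exact}
are achievable for all $r>0$, but we proved a matching converse only from $1.5$
bits upward.

\section*{Appendix A}

We use the following known facts.
\begin{itemize}
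\item[(F1)] If $\mathsf L=\ln(dP/dP')$ is evaluated under $P$, then
$\E e^{-\mathsf L}\le1$. Hence $\E\mathsf L^-\le1$ and
$\E|\mathsf L|\le D(P\|P')+2$.
\item[(F2)] (Talagrand~\cite{Talagrand}) Any random vector $\Y$ can be coupled
with $\Y^*\sim\cN(0,\bI)$ so that $\E\|\Y-\Y^*\|^2\le2D(\Y\|\cN(0,\bI))$.
\item[(F3)] (Cram\'er~\cite{Cramer}) If the sum of two independent real random
variables is Gaussian, then each of them is Gaussian, possibly degenerate.
\item[(F4)] (See~\cite{Stam,DCT,Zamir}) Let $\sV,\sV'\in\mathbb R^d$ be
independent, with smooth densities, finite second moments, and finite Fisher
information.
\begin{itemize}
\item[(a)] If $\sV'\sim\cN(0,\diag(t_i))$, then
$\frac{d}{du}h(\sV+\sqrt u\,\sV')=\frac12\sum_it_i\,\bJ(\sV+\sqrt u\,\sV')_{ii}$.
\item[(b)] $1/\bJ(\sV+\sV')_{ii}\ge1/\bJ(\sV)_{ii}+1/\bJ(\sV')_{ii}$. Deleting
coordinates other than $i$ does not increase $\bJ(\sV)_{ii}$.
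\item[(c)] $h(\sV)\ge\frac d2\ln\frac{2\pi e\,d}{\tr\bJ(\sV)}$.
\end{itemize}
\end{itemize}

\section*{Appendix B}

\begin{lemma}\label{lem:scalar}
Let $c_1>0$, $c_2\ge0$, and $f(\rho)=c_1(e^{2\rho}-1)+c_2\sigma(\rho)$. Let
$\ell$ be the tangent to $f$ at a point $s\ge\frac12\ln8$, and suppose that
$\ell(0)\le0$. Then $\ell$ is increasing, and every admissible $(J,b)$ satisfies
\begin{equation}\label{eq:scalar}
c_1(J-1)+c_2\sqrt{b(1-b)}\ge\ell(\psi(J,b)).
\end{equation}
In particular, every admissible $(J,b)$ satisfies
\begin{equation}\label{eq:num}
0.086\,(J-1)+1.325\sqrt{b(1-b)}\ge\psi(J,b).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $sf'(s)\ge f(s)>0$, the slope of $\ell$ is positive, and we scale it to
one. Put $a=e^{-2s}\le1/8$, $t=c_2\sigma(s)$, and $\omega=(1-2a)/(1-a)\ge6/7$.
From $\sigma'(s)=-\omega\sigma(s)$ and $f'(s)=1$, we get
\begin{equation}\label{eq:par}
c_1=\frac{a(1+\omega t)}2,\qquad c_2=\frac t{\sqrt{a(1-a)}},\qquad
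\ell(\rho)=\rho-\Big(\frac32-a\Big)(t^*-t),
\end{equation}
where $t^*=(\ln(1/a)-1+a)/(3-2a)$. Thus $0\le t\le t^*$. For fixed $a$,
inequality~\eqref{eq:scalar} is affine in $t$, so we only check the endpoints. For
$t=0$, it follows from $\psi\le\frac12\ln J$ and the convexity of $e^{2\rho}$. Let
$t=t^*$, so that $\ell(\rho)=\rho$.

\textit{Case 1: $b\ge1/J$}: Here $1/J\le b\le1-1/J$, so the left-hand side
of~\eqref{eq:scalar} is at least $f(\frac12\ln J)$. It suffices to show that
$f\ge\ell$ on $[0,\infty)$. With $y=e^{-2\rho}$, differentiation gives
\[
y\,f''(\rho)=4c_1-c_2\,\frac{y^{3/2}}{\sqrt{1-y}}\Big(4y-2+\frac1{1-y}\Big).
\]
Both factors that multiply $c_2$ increase with $y$, and the second is negative
for $y\le1/8$. Hence, for some $\rho_0<s$, the function $f$ is concave on
$[0,\rho_0]$ and convex on $[\rho_0,\infty)$. On the convex part, $f$ lies above
its tangent $\ell$. On the concave part, $f\ge\ell$ because this holds at both
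endpoints.

\textit{Case 2: $b<1/J$}: Here $b<1/2$, and $w=e^{\psi(J,b)}$ satisfies
$1\le w<2$ and $w^2\le J$. The number $\beta=(w-1)/\sqrt J$ is at most
$\min\{\sqrt b,1/2\}$, so
$\sqrt{b(1-b)}\ge\beta\sqrt{1-\beta^2}\ge\sqrt3\,\beta/2$. The left-hand side
of~\eqref{eq:scalar} is therefore at least
\begin{subequations}
\begin{align}
c_1J\Big(1-\frac1{w^2}\Big)+\frac{\sqrt3\,c_2(w-1)}{2\sqrt J}
&\ge3\Big(\frac{3c_1c_2^2}{16}\cdot\frac{(w-1)^3(w+1)}{w^2}\Big)^{1/3}
\label{eq:am}\\
&\ge\Big(\frac{81}8c_1c_2^2\Big)^{1/3}\ln w,\label{eq:lg}
\end{align}
\end{subequations}
where~\eqref{eq:am} is the inequality $x+y\ge3(xy^2/4)^{1/3}$,
and~\eqref{eq:lg} uses $w+1\ge2\sqrt w$ and $(w-1)/\sqrt w\ge\ln w$. The function
$\ln(1/a)+1.8a$ decreases on $(0,1/8]$ and exceeds $2.2$ at $a=1/8$, which means
that $t^*>0.4$. By~\eqref{eq:par},
\[
c_1c_2^2=\frac{t^{*2}(1+\omega t^*)}{2(1-a)}>0.107>\frac8{81}.
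\]
This proves~\eqref{eq:scalar}.

For~\eqref{eq:num}, take $a=1/8$ and $t=t^*=0.43797\ldots$ in~\eqref{eq:par}.
Then $\ell(\rho)=\rho$, $c_1=0.08596\ldots$, and $c_2=1.3243\ldots$.
\end{IEEEproof}

\end{document}
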